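\documentclass[10pt,letterpaper]{article}
\usepackage[left=0.9in,right=0.9in,top=1in,bottom=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\tr}{^{\intercal}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Lifting convex inequalities for general quadratic\\ and multilinear constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when a convex inequality can be lifted for a set defined by one quadratic constraint and bounds. Gu, Dey and Richard proved that variables fixed at their bounds can always be lifted with affine terms if the constraint is bipartite bilinear. They asked for a complete characterization that also allows nonlinear terms. Our main result gives one for every quadratic constraint, every convex seed inequality, and every choice of continuous increasing concave lifting terms: lifting is possible if and only if the seed satisfies a growth condition at finitely many points that depend only on the constraint. It follows that square roots of the fixed variables always suffice, and we identify the variables that can require them. We then consider constraints that are convex in each variable separately, which include multilinear constraints of any degree. For these sets, we lift every seed inequality with affine terms whose coefficients are explicit and do not depend on a lifting sequence.
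\end{abstract}

\section{Introduction}

\subsection{Lifting in nonlinear programs}

\textit{Lifting} builds a valid inequality for a set $S$ from a valid inequality for a slice of $S$. Split the variables into two groups, $x$ and $z$.
\begin{itemize}
\item \textit{Fixing.} The variables $z$ are set to their bounds. After scaling and complementing, this reads $z=0$. A convex \textit{seed inequality} $h(x)\ge r$ is derived for the resulting restriction.
\item \textit{Lifting.} A concave term that vanishes at $z=0$ is added to $h(x)$, so that the inequality becomes valid for $S$.
\end{itemize}
If $S$ is bounded, $h$ is bounded below and $z$ is integer, then any sufficiently large linear term will do. If $z$ is continuous, it can be arbitrarily close to $0$, and a finite coefficient need not exist.

Lifting originated in integer programming, where Wolsey~\cite{Wolsey} linked sequence independence to subadditivity. Richard and Tawarmalani~\cite{RT} built a general framework for lifting linear inequalities in nonlinear programs, and Atamt\"urk and Narayanan~\cite{AN} lifted conic inequalities in conic integer programs. Recent applications to particular nonlinear sets include~\cite{LWCD,OY}.

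The closest work to ours is that of Gu, Dey and Richard~\cite{GDR}; see~\cite{GDR2} for its computational sequel. Their main result \cite[Theorem~1]{GDR} concerns one bipartite bilinear constraint $x\tr Qy+a\tr x+b\tr y\ge c$ over a box. It states that a variable fixed at a bound can be lifted into any convex seed inequality with a finite linear coefficient. They also show that this fails for a disk, where a square root of the fixed variable succeeds. In \cite[Section~3]{GDR} they ask for a complete characterization of when lifting is possible with terms that need not be linear. They also ask for sequence-independent lifting beyond separable constraints. We are not aware of a later answer to either question.

Lifting is related to error bounds and exact penalties. Luo and Sturm~\cite{LS} proved a local error bound of order $1/2$ for linear inequalities together with one quadratic equation. Their result implies that \emph{Lipschitz} seeds can be lifted with square roots. It does not give this for seeds that contain terms such as $\sqrt{x_1x_2}$, which are the ones used in~\cite{GDR}. Error bounds also do not explain affine lifting: the point $(t,t)$ violates the bilinear constraint $-x_1x_2\ge0$ by $t^2$, yet lies at distance $t$ from its solutions. Le Thi, Pham Dinh and their coauthors~\cite{LPM,LPN} proved exact penalty theorems for concave minimization over a polytope with concave constraints. In our sign convention, these apply when the constraint function is jointly convex.

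\subsection{Goal of this paper}

We answer the first question of~\cite{GDR} for an arbitrary quadratic constraint, and we give a sequence-independent lifting procedure for an arbitrary multilinear constraint. Each of the two results contains \cite[Theorem~1]{GDR} as a special case, and neither proof uses it.

\subsection{Main contributions}
\begin{itemize}
\item \textit{When can we lift?} A quadratic constraint determines finitely many points, which we call \textit{peaks}. Theorem~\ref{thm:main} shows that a seed can be lifted with prescribed functions of the fixed variables if and only if its violation grows slowly enough at certain peaks.
\item \textit{Square roots always suffice.} Every convex seed, Lipschitz or not, can be lifted with square roots. Corollary~\ref{cor:sqrt} identifies the variables that need them. For a linear seed, the best exponent of each variable is either $1$ or $1/2$.
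\item \textit{The range of affine lifting.} Affine lifting over a box is always possible if the squares of the free variables have nonnegative coefficients, and this condition on the quadratic form cannot be weakened. For any quadratic constraint, it is possible for all but finitely many right-hand sides. Deciding whether it is possible for a given linear seed is NP-hard.
\item \textit{Explicit sequence-independent lifting.} For separately convex constraints, Theorem~\ref{thm:explicit} bounds the lifting function of any seed by a two-slope subadditive function. The slopes depend only on values at the vertices of the box. This yields closed-form lifted inequalities for non-separable bilinear and multilinear sets.
\end{itemize}

\paragraph{Notation and organization of the paper}
We write $[n]=\{1,\dots,n\}$, $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. The unit vectors are $e_j$, and $\|\cdot\|$ is the Euclidean norm. Faces are nonempty, and a polyhedron is a face of itself. The affine hull of $G$ is $\aff(G)$, and the linear space parallel to it is $\dir(G)$. A quadratic function is a polynomial of degree at most two. Convex and concave functions are real-valued but are not assumed continuous. Section~\ref{sec:main} states the results, Section~\ref{sec:future} lists open questions, and Sections~\ref{sec:proofmain}--\ref{sec:proofexplicit} contain the proofs.

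\section{Main results}\label{sec:main}

Two small examples show what a characterization has to account for. In the first, the required functional form depends on the seed.

\begin{example}\label{ex:power}
Let $S=\{(x,z)\in[0,1]^2\mid z-x^2\ge0\}$ and $s\in[1,2]$. The seed $-x^s\ge0$ is valid when $z=0$. For $\theta>0$, an inequality $-x^s+\alpha z^\theta\ge0$ is valid for some $\alpha$ if and only if $\theta\le s/2$. So every exponent in $[1/2,1]$ is the best one for some seed. The case $s=1$ is a variant of \cite[Examples~2 and~4]{GDR}.
\end{example}

In the second, lifting one variable at a time fails although an affine lifting exists.

\begin{example}\label{ex:sequence}
Let $S=\{(x,z_1,z_2)\in[0,1]^3\mid z_1z_2-(x-z_1)^2\ge0\}$, with the seed $-x\ge0$. Lifting $z_1$ with the best coefficient gives $z_1-x\ge0$. The variable $z_2$ now has no finite coefficient, because $(\frac12+t,\frac12,2t^2)\in S$ for small $t>0$. However, $x\le z_1+\sqrt{z_1z_2}$ on $S$, so $-x+\frac32z_1+\frac12z_2\ge0$ is valid.
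\end{example}

\subsection{Necessary and sufficient conditions for lifting}

We allow the free variables to range over any polytope.

\begin{definition}\label{def:set}
A \textit{quadratic set} is a set of the form
$$
S=\Bigl\{\,(x,z)\in X\times[0,1]^k \Bigm| q(x)+\sum_{j=1}^k z_jb_j(x)+z\tr Dz\ge0\,\Bigr\},
$$
where $X\subseteq\Real^n$ is a polytope, $q$ is quadratic, each $b_j$ is affine, and $D\in\Real^{k\times k}$. Its \textit{restriction} is $S_0=\{x\in X\mid q(x)\ge0\}$. A \textit{seed} is an inequality $h(x)\ge r$ that is valid for $S_0$, with $h$ concave on $X$.
\end{definition}

Every quadratic inequality in $(x,z)$ can be written in this way. Next we describe the lifting terms.

\begin{definition}
A \textit{profile} is a continuous, concave, strictly increasing function $\omega:[0,1]\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. A seed \textit{can be lifted with profiles} $\omega_1,\dots,\omega_k$ if there is $\alpha\in\Real^k_+$ such that the convex inequality
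\begin{equation}\label{eq:lifted}
h(x)+\sum_{j=1}^k\alpha_j\,\omega_j(z_j)\ge r
\end{equation}
is valid for $S$. It can be lifted \textit{affinely} if this holds with $\omega_j(t)=t$ for all $j$.
\end{definition}

In Example~\ref{ex:power}, the slice of $S$ grows from a single point to a segment of length $\sqrt z$. The next definition describes the same behavior on a face of $X$.

\begin{definition}
A \textit{peak} of a quadratic function $q$ on a polyhedron is a pair $(G,p)$, where $G$ is a face of positive dimension, $p\in G$, and
$$
q(p)=0,\qquad q(x)<0\quad\text{for all }x\in\aff(G)\setminus\{p\}.
$$
For a quadratic set, a peak of $q$ on $X$ is \textit{active for} $z_j$ if $b_j(p)>0$.
\end{definition}

The point $p$ may lie on the relative boundary of $G$. On $\aff(G)$, the function $-q$ is a positive definite quadratic form in $x-p$. Each face therefore carries at most one peak, which is found by solving a linear system. Our main result shows that active peaks are the only obstruction to lifting.

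\begin{theorem}\label{thm:main}
Let $S$ be a quadratic set, let $h(x)\ge r$ be a seed, and let $\omega_1,\dots,\omega_k$ be profiles. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The seed can be lifted with profiles $\omega_1,\dots,\omega_k$.
\item For every $j\in[k]$ and every peak $(G,p)$ that is active for $z_j$,
$$
(r-h(x))^+=O\bigl(\omega_j(\|x-p\|^2)\bigr)\qquad\text{as }x\to p,\ x\in G.
$$
\end{enumerate}
\end{theorem}

\begin{remark}
Condition (ii) does not involve $D$, and it treats the fixed variables separately. Hence the variables can be lifted together if and only if each one can be lifted into the original seed while the others stay at zero. Example~\ref{ex:sequence} shows that the best individual coefficients may have to be increased. The assumption that variables are fixed at bounds cannot be dropped; see \cite[Example~3]{GDR}.
\end{remark}

\begin{example}
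Let $S=\{(x_1,x_2,z)\in[0,1]^3\mid -x_1^2+zx_2\ge0\}$. There are two peaks, the point $(0,0)$ on the edge $x_2=0$ and the point $(0,1)$ on the edge $x_2=1$. Only the second is active. The violation of the seed $-x_1\ge0$ grows linearly there, so this seed needs $\sqrt z$. The violation of the seed $x_2-x_1\ge0$ grows linearly only at the inactive peak, so this seed can be lifted affinely. Indeed, $x_1\le\sqrt{x_2z}\le x_2+z/4$ on $S$.
\end{example}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:proofmain}. The main step is a bound of the form $f(x)b_j(x)\le Kq(x)^-$ for convex functions $f$ that vanish on $S_0$. A projective transformation removes the factor $b_j$. We then move along lines on which the quadratic is convex until we reach a face on which it is strictly concave. This recursion over faces is modeled on the one that Santana and Dey~\cite{SD} used to describe convex hulls. On a strictly concave face, a limiting argument shows that the bound can fail only at a peak.

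\subsection{Square-root lifting and affine lifting}

Let $J$ be the set of indices $j\in[k]$ such that some peak is active for $z_j$. We say that a seed \textit{needs} $\sqrt{z_j}$ if every choice of profiles with which it can be lifted satisfies $\sqrt t=O(\omega_j(t))$ as $t\downarrow0$.

\begin{corollary}\label{cor:sqrt}
Let $S$ be a quadratic set.
\begin{enumerate}[label=(\roman*)]
\item For every seed there is $\alpha\in\Real_+^k$ such that the following inequality is valid for $S$:
$$
h(x)+\sum_{j\in J}\alpha_j\sqrt{z_j}+\sum_{j\notin J}\alpha_jz_j\ge r.
$$
\item For every $j\in J$, some continuous, second-order cone representable seed needs $\sqrt{z_j}$. In particular, all seeds can be lifted affinely if and only if $J=\emptyset$.
\item Suppose that $h$ is affine. Let $J_h$ be the set of $j$ such that some peak $(G,p)$ active for $z_j$ satisfies $h(p)=r>\min_Gh$. Then (i) holds with $J_h$ in place of $J$, and the seed needs $\sqrt{z_j}$ for every $j\in J_h$.
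\end{enumerate}
\end{corollary}

The inequality in (i) is second-order cone representable whenever the hypograph of $h$ is. We next specialize to boxes.

\begin{corollary}\label{cor:box}
Let $S$ be a quadratic set with $X=[0,1]^n$ and $q(x)=x\tr Qx+a\tr x-c$.
\begin{enumerate}[label=(\roman*)]
\item If $Q_{ii}\ge0$ for all $i\in[n]$, then every seed can be lifted affinely. If $Q_{ii}<0$ for some $i$, then there are $a$, $c$ and a linear seed that cannot be lifted affinely whenever $b_1(0)>0$.
\item For any $Q$ and $a$, and for all but at most $3^n-2^n$ values of $c$, every seed can be lifted affinely.
\item It is NP-hard to decide whether a given linear seed can be lifted affinely, even if $k=1$ and $S_0\neq\emptyset$.
\end{enumerate}
\end{corollary}

A bipartite bilinear constraint has no square terms, so \cite[Theorem~1]{GDR} follows from (i) with $k=1$. Square roots remain sufficient when linear constraints link the free and the fixed variables.

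\begin{corollary}\label{cor:face}
Let $\lambda$ be an affine function that is nonnegative on a polytope $P$, and assume that $F=\{x\in P\mid\lambda(x)=0\}$ is nonempty. Let $q$ be quadratic, and let $h$ be concave on $P$ with $h\ge r$ on $\{x\in F\mid q(x)\ge0\}$. Then $h(x)+\alpha\sqrt{\lambda(x)}\ge r$ is valid for $\{x\in P\mid q(x)\ge0\}$ for some $\alpha\ge0$. If $q$ has no peak on $F$, then $\sqrt{\lambda(x)}$ can be replaced by $\lambda(x)$.
\end{corollary}

The three corollaries are proved in Section~\ref{sec:proofcor}.

\subsection{Sequence-independent lifting for multilinear sets}

The proof of Theorem~\ref{thm:main} uses compactness and gives no values for the coefficients. For the following sets we obtain formulas, with no restriction on the degree.

\begin{definition}
A \textit{separately convex set} is a set $S=\{(x,z)\in[0,1]^n\times[0,1]^k\mid g(x,z)\ge0\}$, where $g$ is continuous and is convex in each variable when the others are held fixed. We put $g_0(x)=g(x,0)$. A \textit{seed} is an inequality $h(x)\ge r$, with $h$ concave on $[0,1]^n$, that holds whenever $g_0(x)\ge0$. Its \textit{lifting function} is
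$$
\phi(\delta)=\sup\{\,r-h(x)\mid g_0(x)\ge-\delta,\ x\in[0,1]^n\,\}.
$$
\end{definition}

The name refers to the function $g$. The class contains all multilinear constraints, and all quadratic constraints whose square terms have nonnegative coefficients.

\begin{theorem}\label{thm:explicit}
Let $S$ be a separately convex set and let $h(x)\ge r$ be a seed. For $v\in\{0,1\}^n$ with $g_0(v)\ne0$, put $\rho(v)=(h(v)-r)/g_0(v)$. Define
$$
l_+=\max\bigl(\{0\}\cup\{\rho(v)\mid g_0(v)<0\}\bigr),\qquad
l_-=\min\bigl(\{l_+\}\cup\{\rho(v)\mid g_0(v)>0\}\bigr),
$$
and $\psi(\delta)=\max\{l_-\delta,\,l_+\delta\}$.
\begin{enumerate}[label=(\roman*)]
\item The function $\psi$ is nondecreasing and subadditive, and $\phi\le\psi$. Moreover, $l_+$ is the smallest $l\ge0$ with $\phi(\delta)\le l\delta$ for all $\delta>0$.
\item Let $L_j$ be the maximum of $(g(x,z+e_j)-g(x,z))^+$ over the points of the box with $z_j=0$. Then $h(x)+l_+\sum_{j=1}^kL_jz_j\ge r$ is valid for $S$.
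\item Write $w=(x,z)$ and suppose that $g(w)=g_0(x)+\sum_Ta_T\prod_{i\in T}w_i$, where each product contains a fixed variable. Then the convex inequality
\begin{equation}\label{eq:multi}
h(x)+l_+\sum_{T:\,a_T>0}a_T\min_{i\in T}w_i+l_-\sum_{T:\,a_T<0}a_T\Bigl(\sum_{i\in T}w_i-|T|+1\Bigr)^+\ge r
\end{equation}
is valid for $S$ and coincides with the seed at $z=0$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proofexplicit}. A two-slope bound was obtained in \cite[Theorem~5]{GDR} for one seed, the bilinear cover inequality of a separable constraint, using a local convexity property of its lifting function. Part (i) carries this idea to all seeds and all separately convex constraints. The step from (i) to (iii) is the subadditivity argument of~\cite{Wolsey} and \cite[Proposition~1]{GDR}.

\begin{remark}
If $g$ is multilinear with integer coefficients, then $l_+\le\max_{v\in\{0,1\}^n}(r-h(v))^+$. Also, $L_j$ is at most the sum of the positive coefficients of the monomials containing $z_j$. For a linear seed, valid lifting coefficients are thus available after a linear number of arithmetic operations.

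The coefficient in (ii) cannot be reduced in general. If $g(x,z)=g_0(x)+az$ with $a\ge\max g_0^->0$, then $(v,-g_0(v)/a)\in S$ whenever $g_0(v)<0$. So no nonnegative coefficient below $l_+a$ is valid.
\end{remark}

\begin{example}
The constraint $x_1x_2+2x_1z\ge1$ and the seed $\sqrt{x_1x_2}\ge1$ appear in \cite[Example~1]{GDR}. There, a non-convex problem is solved to find the best affine lifting, $\sqrt{x_1x_2}+2z\ge1$. Here $l_+=1$, and \eqref{eq:multi} gives the stronger inequality $\sqrt{x_1x_2}+2\min\{x_1,z\}\ge1$.
\end{example}

\section{Future directions}\label{sec:future}

The exponent $1/2$ is specific to a single quadratic constraint. On the unit box, the seed $-x\ge0$ requires the term $z^{1/3}$ under the constraint $z\ge x^3$. It requires $z^{1/4}$ under the two constraints $z\ge y^2$ and $y\ge x^2$. We do not know whether liftability for such sets can still be decided at finitely many points.

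For general quadratic sets, it would be useful to have formulas for the coefficients in Corollary~\ref{cor:sqrt}. On the computational side, inequalities \eqref{eq:multi} should be tested on non-separable instances, along the lines of the study~\cite{GDR2} of the separable case.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

We use the following case of Hoffman's bound~\cite{Hoffman}. Let $\ell$ be affine and nonnegative on a polyhedron $G$, and let $G'=\{x\in G\mid\ell(x)=0\}$ be nonempty. Then there is $c>0$ such that every $x\in G$ lies within distance $c\,\ell(x)$ of $G'$.

The first lemma is standard (see~\cite{GKR}), and we include its short proof.

\begin{lemma}\label{lem:usc}
Let $f$ be convex on a polyhedron $\Gamma$ and let $p\in\Gamma$. There is $L$ such that $f(x)\le f(p)+L\|x-p\|$ for all $x\in\Gamma$ near $p$. In particular, $f$ is upper semicontinuous on $\Gamma$.
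\end{lemma}

\begin{proof}
Choose $\epsilon>0$ such that every defining inequality of $\Gamma$ that is slack at $p$ holds on the ball of radius $\epsilon$ around $p$. The intersection of $\Gamma$ with a cube containing this ball is a polytope, so $f$ is bounded above on it by some $M$. If $x\in\Gamma$ and $0<\|x-p\|\le\epsilon$, then $y=p+\epsilon(x-p)/\|x-p\|$ belongs to $\Gamma$. Convexity on $[p,y]$ gives the claim with $L=(M-f(p))/\epsilon$.
\end{proof}

We next treat strictly concave quadratics. The polyhedron may be unbounded.

\begin{lemma}\label{lem:concave}
Let $\Gamma$ be a polyhedron and let $q$ be a quadratic function that is strictly concave on $\aff(\Gamma)$. Let $f:\Gamma\to\Real_+$ be convex, with $f(x)\le M(1+\|x\|)$ for some $M$. Assume that
\begin{enumerate}[label=(\alph*)]
\item $f(x)=0$ whenever $x\in\Gamma$ and $q(x)\ge0$;
\item for every peak $(G,p)$ of $q$ on $\Gamma$ there is $C$ such that $f\le-Cq$ on $G$.
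\end{enumerate}
Then there is $K\ge0$ such that $f\le Kq^-$ on $\Gamma$.
\end{lemma}

\begin{proof}
By strict concavity, there is a norm $|\cdot|$ on $\dir(\Gamma)$ such that
\begin{equation}\label{eq:taylor}
q(y)=q(x)+\nabla q(x)\tr(y-x)-|y-x|^2\qquad\text{for all }x,y\in\aff(\Gamma).
\end{equation}
Suppose that $\sup_\Gamma(f-Kq^-)>0$ for every positive integer $K$. By (a), any point with $f(x)>Kq(x)^-$ satisfies
\begin{equation}\label{eq:small}
0<-q(x)<M(1+\|x\|)/K.
\end{equation}
Since $-q$ grows quadratically on $\aff(\Gamma)$, these points lie in a bounded set that does not depend on $K$. By Lemma~\ref{lem:usc}, the supremum is attained at some $x_K$. After passing to a subsequence, all $x_K$ lie in the relative interior of one face $G$, and $x_K\to p\in G$. By \eqref{eq:small}, $q(x_K)<0$ and $q(p)=0$. In particular, $x_K\ne p$.

Let $\xi$ be a subgradient of $f|_G$ at the relative interior point $x_K$. Since $q<0$ near $x_K$, this point is a local maximizer of $f+Kq$ on $G$. It is therefore a local maximizer of $\xi\tr x+Kq(x)$ on $\aff(G)$, so $\xi+K\nabla q(x_K)$ is orthogonal to $\dir(G)$. Using the subgradient inequality, then $f(x_K)>-Kq(x_K)$ and \eqref{eq:taylor}, we obtain
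\begin{equation}\label{eq:key}
f(y)\ \ge\ f(x_K)-K\nabla q(x_K)\tr(y-x_K)\ >\ -K\bigl(q(y)+|y-x_K|^2\bigr)\qquad\text{for all }y\in G.
\end{equation}

Let $\ell(y)=\nabla q(p)\tr(y-p)$. By \eqref{eq:taylor}, $\ell(y)=q(y)+|y-p|^2$ on $\aff(\Gamma)$. Dividing \eqref{eq:key} by $K$ and letting $K\to\infty$ with $y$ fixed shows that $\ell\ge0$ on $G$. Hence $G'=\{y\in G\mid\ell(y)=0\}$ is a face of $\Gamma$ that contains $p$, and $q(y)=-|y-p|^2$ on $\aff(G')$.

By Hoffman's bound and $q(x_K)<0$, there are a constant $c$ and points $y_K\in G'$ with
$$
|y_K-x_K|\le c\,\ell(x_K)\le c\,|x_K-p|^2.
$$
For large $K$ the right-hand side is at most $\frac13|x_K-p|$. Then $y_K\ne p$ and $|y_K-x_K|\le\frac12|y_K-p|$. Thus $G'$ has positive dimension, and $(G',p)$ is a peak. Applying (b), and then \eqref{eq:key} with $y=y_K$, gives
$$
C|y_K-p|^2\ \ge\ f(y_K)\ >\ K\bigl(|y_K-p|^2-|y_K-x_K|^2\bigr)\ \ge\ \tfrac34K|y_K-p|^2.
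$$
This is impossible for large $K$.
\end{proof}

The next proposition removes the concavity assumption and introduces an affine weight. Its hypothesis involves only the peaks at which the weight is positive.

\begin{proposition}\label{prop:weighted}
Let $X\subseteq\Real^n$ be a polytope, $q$ a quadratic function and $b$ an affine function. Let $f:X\to\Real_+$ be convex and vanish on $\{x\in X\mid q(x)\ge0\}$. Assume that, for every peak $(G,p)$ of $q$ on $X$ with $b(p)>0$, we have $f(x)=O(\|x-p\|^2)$ as $x\to p$ in $G$. Then there is $K\ge0$ such that
$$
f(x)\,b(x)\le K\,q(x)^-\qquad\text{for all }x\in X.
$$
\end{proposition}

\begin{proof}
Only points with $b(x)>0$ matter, so we may assume that $\beta:=\max_Xb>0$. The function $f$ is bounded, there are finitely many peaks, and on each of them $-q$ is a positive definite form in $x-p$. So there is $C\ge0$ such that
\begin{equation}\label{eq:onpeak}
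f\le-Cq\ \text{ on }G\qquad\text{for every peak $(G,p)$ with }b(p)>0.
\end{equation}

\emph{Step 1: projective transformation.}
The polyhedral cone $\hat X=\{(tx,t)\mid x\in X,\ t\ge0\}$ contains no line. Let $\hat q$ be the quadratic form and $\hat b$ the linear form on $\Real^{n+1}$ with $\hat q(x,1)=q(x)$ and $\hat b(x,1)=b(x)$. Define $\hat f(tx,t)=tf(x)$ on $\hat X$. This function is nonnegative, convex and positively homogeneous, hence subadditive. It has at most linear growth, and it vanishes at every point of $\hat X$ where $\hat q\ge0$.

The polyhedron $\Pi=\{w\in\hat X\mid\hat b(w)=1\}$ consists of the points $w=(x,1)/b(x)$ with $x\in X$ and $b(x)>0$. At such a point, $\hat f(w)=f(x)/b(x)$ and $\hat q(w)=q(x)/b(x)^2$. It therefore suffices to find $K\ge0$ such that
\begin{equation}\label{eq:goal}
\hat f\le K\hat q^-
\end{equation}
on $\Pi$.

\emph{Step 2: peaks on $\Pi$.}
Let $(H,\pi)$ be a peak of $\hat q$ on $\Pi$. We claim that $\hat f\le-C\beta\hat q$ on $H$.

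Take a relative interior point of $H$, and let $\hat G$ be the face of $\hat X$ that contains it in its relative interior. Then $H=\hat G\cap\{\hat b=1\}$ and $\aff(H)=\spn(\hat G)\cap\{\hat b=1\}$, so $\spn(\hat G)=\Real\pi\oplus\dir(H)$. The face $\hat G$ is the cone over a face $G$ of $X$ with $\dim G=\dim H\ge1$. Moreover, $\pi=(p,1)/b(p)$ for some $p\in G$ with $b(p)>0$ and $q(p)=0$.

Since $\pi$ maximizes $\hat q$ on $\aff(H)$, the gradient $\nabla\hat q(\pi)$ is orthogonal to $\dir(H)$. Together with $\hat q(\pi)=0$, this gives
$$
\hat q(s\pi+d)=\hat q(d)=\hat q(\pi+d)<0\qquad\text{for all }s\in\Real,\ d\in\dir(H)\setminus\{0\}.
$$
If $x\in\aff(G)\setminus\{p\}$, then $(x,1)\in\spn(\hat G)\setminus\Real\pi$, and so $q(x)<0$. Thus $(G,p)$ is a peak of $q$ on $X$ with $b(p)>0$. For $w=(x,1)/b(x)\in H$, inequality \eqref{eq:onpeak} yields $\hat f(w)\le-Cb(x)\hat q(w)\le-C\beta\hat q(w)$, as claimed.

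\emph{Step 3: induction over faces.}
We show by induction on $\dim\Gamma$ that, for every face $\Gamma$ of $\Pi$, inequality \eqref{eq:goal} holds on $\Gamma$ for some $K\ge0$. If $\hat q$ is strictly concave on $\aff(\Gamma)$, this follows from Lemma~\ref{lem:concave} and Step~2. This case includes the vertices.

Otherwise, there is a nonzero $d\in\dir(\Gamma)$ with $\hat q(d)\ge0$. By induction, choose $K\ge0$ such that \eqref{eq:goal} holds on all proper faces of $\Gamma$. We show that it holds on $\Gamma$ with the same $K$. It suffices to consider $w\in\Gamma$ with $\hat q(w)<0$. The function $s\mapsto\hat q(w+sd)$ is convex, so
$$
I=\{s\in\Real\mid w+sd\in\Gamma,\ \hat q(w+sd)\le0\}
$$
is a closed interval containing $0$, and $\chi(s)=\hat f(w+sd)+K\hat q(w+sd)$ is convex on $I$. We must show that $\chi(0)\le0$.

At a finite endpoint $s$ of $I$, either $\hat q(w+sd)=0$ or $w+sd$ lies in a proper face of $\Gamma$. In both cases $\chi(s)\le0$. If $I$ is bounded, then $\chi(0)\le0$ by convexity.

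Suppose that $I$ is unbounded. As $\hat X$ contains no line, we may assume that $I=[s_0,\infty)$, replacing $d$ by $-d$ if necessary. Then $d$ is a recession direction of the cone $\hat X$, so $d\in\hat X$. Since $\hat q(d)\ge0$, we have $\hat f(d)=0$. For $s\ge0$, subadditivity gives $\chi(s)\le\hat f(w+sd)\le\hat f(w)$. A convex function on $[s_0,\infty)$ that stays bounded above as $s\to\infty$ is nonincreasing. Hence $\chi(0)\le\chi(s_0)\le0$.

This completes the induction. Taking $\Gamma=\Pi$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f=(r-h)^+$. This function is convex and bounded on $X$, and it vanishes on $S_0$. By concavity and monotonicity, every profile satisfies $\omega(t)\ge t$ and
\begin{equation}\label{eq:profile}
\omega(s)\le\kappa\,\omega(t)\qquad\text{whenever }s,t\in[0,1],\ \kappa\ge1,\ s\le\kappa t.
\end{equation}

\emph{(i) implies (ii).}
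Assume that \eqref{eq:lifted} is valid, and let $(G,p)$ be active for $z_j$. Choose $\kappa\ge1$ such that $-q(x)\le\frac12\kappa\,b_j(p)\|x-p\|^2$ on $G$. For $x\in G$ close to $p$, the number $s=\kappa\|x-p\|^2$ satisfies $s\le1$ and $b_j(x)+D_{jj}s\ge\frac12b_j(p)$. Hence $q(x)+sb_j(x)+D_{jj}s^2\ge0$, that is, $(x,se_j)\in S$. By \eqref{eq:lifted} and \eqref{eq:profile},
$$
f(x)\le\alpha_j\omega_j(s)\le\alpha_j\kappa\,\omega_j(\|x-p\|^2).
$$

\emph{(ii) implies (i).}
We first derive a bound that does not use (ii). The function $f^2$ is convex and vanishes on $S_0$. At any peak $(G,p)$ we have $f(p)=0$, so $f(x)^2=O(\|x-p\|^2)$ by Lemma~\ref{lem:usc}. Proposition~\ref{prop:weighted} with $b\equiv1$ gives $K_0\ge0$ such that
\begin{equation}\label{eq:square}
f^2\le K_0\,q^-\quad\text{on }X.
\end{equation}

By (ii), there is $A>\sup_Xf$ with the following property: for every $j$ and every peak $(G,p)$ active for $z_j$, we have $f(x)\le A\omega_j(\|x-p\|^2)$ for $x\in G$ near $p$. The inverse of a profile is convex and increasing. Therefore $f_j=\omega_j^{-1}(f/A)$ is convex and nonnegative on $X$, and it vanishes on $S_0$. On each peak $(G,p)$ active for $z_j$, it satisfies $f_j(x)\le\|x-p\|^2$ near $p$. Proposition~\ref{prop:weighted} with $b=b_j$ gives $K_j\ge1$ such that
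\begin{equation}\label{eq:each}
f_j\,b_j\le K_j\,q^-\quad\text{on }X.
\end{equation}

Now let $(x,z)\in S$. If $q(x)\ge0$, then $f(x)=0$. Otherwise
$$
0<q(x)^-\le z_1b_1(x)+\dots+z_kb_k(x)+z\tr Dz,
$$
and one of the $k+1$ terms on the right is at least $q(x)^-/(k+1)$.

If this term is $z_jb_j(x)$, then \eqref{eq:each} gives
$$
f_j(x)\,q(x)^-\le(k+1)z_jf_j(x)b_j(x)\le(k+1)K_jz_j\,q(x)^-.
$$
So $f_j(x)\le(k+1)K_jz_j$, and \eqref{eq:profile} yields $f(x)=A\omega_j(f_j(x))\le A(k+1)K_j\,\omega_j(z_j)$.

If this term is $z\tr Dz$, let $B=\bigl((k+1)K_0\max_{i,j}|D_{ij}|\bigr)^{1/2}$. Then \eqref{eq:square} gives $f(x)\le B\sum_jz_j\le B\sum_j\omega_j(z_j)$.

In all cases, \eqref{eq:lifted} holds with $\alpha_j=\max\{A(k+1)K_j,\,B\}$.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:sqrt}--\ref{cor:face}}\label{sec:proofcor}

Throughout this section, $f=(r-h)^+$.

\begin{proof}[Proof of Corollary~\ref{cor:sqrt}]
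(i) At every peak, $f(x)=O(\|x-p\|)$ by Lemma~\ref{lem:usc}. So condition (ii) of Theorem~\ref{thm:main} holds with $\omega_j(t)=\sqrt t$. For $j\notin J$ the condition is vacuous.

(ii) Let $(G,p)$ be active for $z_j$. Choose an affine function $\lambda$ that is nonnegative on $X$ and satisfies $G=\{x\in X\mid\lambda(x)=0\}$. Below, $c_1,c_2,c_3$ are constants that do not depend on $x$.

For $x\in S_0$, Hoffman's bound gives $y\in G$ with $\|x-y\|\le c_1\lambda(x)$. Since $q$ is Lipschitz on $X$, we have $-q(y)\le q(x)-q(y)\le c_2\lambda(x)$. Since $(G,p)$ is a peak, it follows that $\|y-p\|\le c_3\sqrt{\lambda(x)}$. As $\lambda$ is bounded on $X$, the inequality
$$
C\sqrt{\lambda(x)}-\|x-p\|\ge0
$$
is a seed for large $C$. It is continuous and second-order cone representable. Its violation on $G$ equals $\|x-p\|$, which takes all small positive values. By Theorem~\ref{thm:main}, this seed needs $\sqrt{z_j}$.

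(iii) Let $(G,p)$ be a peak, so that $h(p)\ge r$. If $h(p)>r$ or $\min_Gh\ge r$, then $f$ vanishes on $G$ near $p$, and this peak imposes no condition in Theorem~\ref{thm:main}. Otherwise, some $y\in G$ has $h(y)<r=h(p)$. On the segment $[p,y]$, the function $f$ is then a positive multiple of $\|x-p\|$, while $f(x)=O(\|x-p\|)$ on $G$. The condition at this peak is therefore equivalent to $\sqrt t=O(\omega_j(t))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:box}]
(i) If $G$ is a face of the box of positive dimension, then $\dir(G)$ contains some $e_i$. A peak on $G$ thus requires $Q_{ii}<0$. If the diagonal of $Q$ is nonnegative, then $J=\emptyset$ and Corollary~\ref{cor:sqrt}(i) applies.

Suppose now that $Q_{ii}<0$. Take $c=0$, $a_i=0$, and $a_m=-1-\sum_{s,t}|Q_{st}|$ for $m\ne i$. On the box, $q(x)\le Q_{ii}x_i^2-\sum_{m\ne i}x_m$. So $S_0=\{0\}$, and $-x_i\ge0$ is a seed. The pair $([0,e_i],0)$ is a peak, and it is active for $z_1$ when $b_1(0)>0$. By Corollary~\ref{cor:sqrt}(iii), the seed needs $\sqrt{z_1}$.

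(ii) A face $G$ carries a peak only if $c$ is the maximum of $x\tr Qx+a\tr x$ on $\aff(G)$. The box has $3^n-2^n$ faces of positive dimension, and each excludes at most one value of $c$. For all other values, $J=\emptyset$.

(iii) We reduce from \textsc{Subset Sum}, which asks, for given $w\in\mathbb Z^m$ and $\sigma\in\mathbb Z$, whether $w\tr u=\sigma$ for some $u\in\{0,1\}^m$. Take free variables $(u,v,y)\in[0,1]^m\times[0,1]\times[0,1]$, one fixed variable $z$, and the constraint
$$
-y^2-(w\tr u-\sigma v)^2-v(1-v)-\sum_{i=1}^mu_i(1-u_i)+zv\ge0.
$$
The restriction $S_0$ consists of the points with $y=0$, $(u,v)$ binary and $w\tr u=\sigma v$. It contains the origin, and $-y\ge0$ is a seed.

If $u$ solves the instance, then $(u,1,\sqrt z,z)\in S$ for all $z\in[0,1]$, so the seed cannot be lifted affinely. If there is no solution, then $v=0$ on $S_0$. In that case no peak is active, and the seed can be lifted affinely by Corollary~\ref{cor:sqrt}(i).
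\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:face}]
Let $M=\sup_Pf$, and take $x\in P$ with $q(x)\ge0$. Write $x$ as a convex combination of vertices of $P$, and let $\mu$ be the total weight of the vertices outside $F$. Then $x=(1-\mu)u+\mu w$ with $u\in F$ and $w\in P$. Since $\lambda$ is positive at the vertices outside $F$ and $q$ is Lipschitz on $P$, there are constants $c_1,c_2$, independent of $x$, such that
$$
\mu\le c_1\lambda(x),\qquad q(u)^-\le c_2\mu,\qquad f(x)\le f(u)+M\mu.
$$
Inequality \eqref{eq:square} with $X=F$ gives $f(u)\le\sqrt{K_0c_2\mu}$. As $\mu\le\sqrt\mu$, the first claim follows. If $q$ has no peak on $F$, then Proposition~\ref{prop:weighted} with $X=F$ and $b\equiv1$ gives $f(u)\le Kc_2\mu$, which proves the second claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:explicit}}\label{sec:proofexplicit}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
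(i) The seed holds at every vertex with $g_0(v)>0$, so $0\le l_-\le l_+$. Thus $\psi(\delta)=l_+\delta$ for $\delta\ge0$, and $\psi(\delta)=l_-\delta$ for $\delta\le0$. As a maximum of two nondecreasing linear functions, $\psi$ is nondecreasing and subadditive. We claim that
\begin{equation}\label{eq:twoslope}
r-h(x)\le\psi(-g_0(x))\qquad\text{for all }x\in[0,1]^n.
\end{equation}
If $g_0(x)=0$, this is the seed inequality. For the other points, we use induction on the number of fractional coordinates of $x$. At a vertex, \eqref{eq:twoslope} follows from the definitions of $l_+$ and $l_-$.

Suppose that $g_0(x)\ne0$ and $0<x_i<1$. Decrease $x_i$ until it reaches $0$ or $g_0$ first vanishes, and call the resulting point $x'$. Define $x''$ in the same way by increasing $x_i$ towards $1$. Each of $x'$ and $x''$ is a zero of $g_0$ or has fewer fractional coordinates than $x$, so both satisfy \eqref{eq:twoslope}.

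The function $g_0$ does not change sign on $[x',x'']$. Hence $\psi(-g_0)=-lg_0$ on this segment for a single $l\in\{l_-,l_+\}$. Since $l\ge0$, the function $r-h+lg_0$ is convex on the segment. It is nonpositive at both ends, and therefore at $x$. This proves \eqref{eq:twoslope}.

Monotonicity of $\psi$ now gives $\phi\le\psi$. Suppose that $l\ge0$ and $\phi(\delta)\le l\delta$ for all $\delta>0$. Taking $\delta=-g_0(v)$ at each vertex with $g_0(v)<0$ shows that $l\ge\rho(v)$. Hence $l\ge l_+$.

(ii) For $(x,z)\in S$ we have $-g_0(x)\le g(x,z)-g_0(x)$, so \eqref{eq:twoslope} implies
\begin{equation}\label{eq:increment}
r-h(x)\le\psi\bigl(g(x,z)-g_0(x)\bigr).
\end{equation}
Let $z^j=(z_1,\dots,z_j,0,\dots,0)$. Convexity of $g$ in $z_j$ gives
$$
g(x,z^j)-g(x,z^{j-1})\le z_j\bigl(g(x,z^{j-1}+e_j)-g(x,z^{j-1})\bigr)\le L_jz_j.
$$
Summing over $j$ and substituting in \eqref{eq:increment} proves (ii).

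(iii) By \eqref{eq:increment} and subadditivity, every $w=(x,z)\in S$ satisfies
$$
r-h(x)\le l_+\sum_{T:\,a_T>0}a_T\prod_{i\in T}w_i+l_-\sum_{T:\,a_T<0}a_T\prod_{i\in T}w_i.
$$
On the unit box, $(\sum_{i\in T}w_i-|T|+1)^+\le\prod_{i\in T}w_i\le\min_{i\in T}w_i$, which gives \eqref{eq:multi}. Every term added to $h$ in \eqref{eq:multi} is concave. Every such term vanishes at $z=0$, because each $T$ contains the index of a fixed variable.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AN} A.~Atamt\"urk and V.~Narayanan. Lifting for conic mixed-integer programming. \emph{Mathematical Programming}, 126:351--363, 2011.

\bibitem{GKR} D.~Gale, V.~Klee, and R.~T. Rockafellar. Convex functions on convex polytopes. \emph{Proceedings of the American Mathematical Society}, 19:867--873, 1968.

\bibitem{GDR} X.~Gu, S.~S. Dey, and J.-P.~P. Richard. Lifting convex inequalities for bipartite bilinear programs. \emph{Mathematical Programming}, 197:587--619, 2023. Statement numbers refer to arXiv:2106.12625.

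\bibitem{GDR2} X.~Gu, S.~S. Dey, and J.-P.~P. Richard. Solving sparse separable bilinear programs using lifted bilinear cover inequalities. arXiv:2208.00345, 2022.

\bibitem{Hoffman} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49:263--265, 1952.

\bibitem{LPN} H.~A. Le~Thi, T.~Pham~Dinh, and V.~N. Huynh. Exact penalty and error bounds in DC programming. \emph{Journal of Global Optimization}, 52:509--535, 2012.

\bibitem{LPM} H.~A. Le~Thi, T.~Pham~Dinh, and L.~D. Muu. Exact penalty in d.c.\ programming. \emph{Vietnam Journal of Mathematics}, 27:169--178, 1999.

\bibitem{LWCD} K.~Li, Y.-R. Wang, W.-K. Chen, and Y.-H. Dai. On strong valid inequalities for a class of mixed-integer nonlinear sets with box constraints. arXiv:2601.18358, 2026.

\bibitem{LS} Z.-Q. Luo and J.~F. Sturm. Error bounds for quadratic systems. In \emph{High Performance Optimization}, pages 383--404. Kluwer, 2000.

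\bibitem{OY} H.-J. Oh and B.~Yang. On the convexification of a bilinearly constrained set with a common variable. arXiv:2610.16116, 2026.

\bibitem{RT} J.-P.~P. Richard and M.~Tawarmalani. Lifting inequalities: a framework for generating strong cuts for nonlinear programs. \emph{Mathematical Programming}, 121:61--104, 2010.

\bibitem{SD} A.~Santana and S.~S. Dey. The convex hull of a quadratic constraint over a polytope. \emph{SIAM Journal on Optimization}, 30:2983--2997, 2020.

\bibitem{Wolsey} L.~A. Wolsey. Valid inequalities and superadditivity for 0--1 integer programs. \emph{Mathematics of Operations Research}, 2:66--77, 1977.

\end{thebibliography}

\end{document}
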